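# Self-Normalized Inference in Time Series (Quantile, Expected Shortfall) Regressions Without a Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalization avoids estimating the error density in quantile and expected shortfall regressions, but its justification still requires a well-behaved density. Without that requirement, the quantile regression test of Hoga and Schulz (2025) is shown to have worst-case asymptotic size one. This paper constructs a confidence set for a single quantile or expected shortfall coefficient that needs no density, bandwidth, block length or sample split. The data are assumed strictly stationary and β-mixing, with moment and nondegeneracy conditions, and the outcome has no conditional atoms. The set has three properties. Its asymptotic coverage holds uniformly over all such laws with commonly dominated covariates. When the density is regular, it agrees to first order with the Hoga–Schulz interval. Finally, for independent data it excludes with probability tending to one every sequence of values that any uniformly valid method does, where validity includes misspecified models.

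## 1 Motivation

Inference in time series quantile regression (QR) faces two nuisance parameters: the long-run variance of the scores, and a matrix involving the conditional error density at the quantile. Expected shortfall (ES) regressions with a QR first step can inherit both. Hoga and Schulz (2025), henceforth HS, remove the need to estimate either. They apply the self-normalization (SN) of Shao (2010) to estimates computed on expanding windows.

The density has nevertheless not left the problem. HS assume that it is bounded and Lipschitz near the quantile and that the associated matrix is nonsingular. Similar conditions underlie the bootstrap of Gregory et al. (2018), the variance estimator of Galvao and Yoon (2024) and the fixed-smoothing theory of Chen et al. (2026). The definition of a quantile implies none of this. If the density vanishes, explodes or jumps, the QR estimator can have a different rate and a non-Gaussian limit (Knight, 1998). A user cannot rule out such behavior without studying the very object that SN was meant to avoid.

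This paper shows that the density assumption can be dropped entirely, at no first-order cost when it happens to hold. I work at a fixed quantile level with strictly stationary, β-mixing data, under moment and nondegeneracy conditions. The conditional distribution function of the outcome need only be continuous. It may be singular or flat, and its behavior may change with the covariates and the sample size. The results are as follows.

- The expanding-window estimator always satisfies a root-$n$ functional central limit theorem once it is mapped through the population moment function (Theorem 1).
- The HS quantile regression test is not robust. Its worst-case size tends to one, whichever fixed critical value is used (Corollary 1).
- A new confidence set is uniformly valid and is asymptotically the HS interval under their density assumption. At independent laws it attains the best possible rate among methods that allow for misspecification, without a logarithmic loss (Theorem 2).
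- Theorems 1 and 2 carry over to ES regressions (Theorem 3).

Validity alone is not the difficulty. One can test the full parameter vector with the signs of the residuals and then project, as in Chernozhukov et al. (2009) and Coudin and Dufour (2009). See also Li et al. (2026) for score inversion under dependence, and Takatsu and Kuchibhotla (2025) for sample splitting in irregular M-estimation. Projection, however, pays for all coefficients when only one is of interest. The difficulty is to pay that price only when the data require it.

The closest ideas come from work on weak identification. Chaudhuri and Zivot (2011) and D. Andrews (2017) combine a full-vector test with a one-dimensional score test. I. Andrews (2016, 2018) uses linear combinations of the two, a device that I borrow. Andrews and Mikusheva (2016) adjust critical values for the curvature of the null manifold. These methods use derivatives of the moment function and a consistent variance estimate, and neither is available here. I replace the derivative by a measure of how well a linear function of the scores predicts the *sign* of a change in the coefficient. It is similar in spirit to the flatness numbers of Jones (1990). To my knowledge, no earlier method has all three properties of Theorem 2 under autocorrelated scores.

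Section 2 treats quantile regressions and Section 3 treats ES regressions. Section 4 concludes. All proofs are in the Appendix.

## 2 Quantile Regressions

### 2.1 The Linear Quantile Regression Model

Fix $\tau\in(0,1)$. Let $Y_t$ be a real outcome and $X_t\in\mathbb R^k$ a vector of covariates. Put $\psi(u)=\tau-1_{\{u\le0\}}$, $\rho(u)=u\psi(u)$ and

$$g_t(\alpha)=X_t\,\psi(Y_t-X_t'\alpha),\qquad m(\alpha)=E[g_t(\alpha)].$$

The parameter $\alpha_0$ is any solution of $m(\alpha_0)=0$, and $\varepsilon_t=Y_t-X_t'\alpha_0$. Under Assumption 1 below, this includes the model $Q_\tau(\varepsilon_t\mid X_t)=0$ of HS. It also includes the best linear approximation to a misspecified quantile function (Angrist et al., 2006).

Fix $r>2$, $\varphi>r/(r-2)$, a constant $\Delta<\infty$ and a probability measure $\mu$ on $\mathbb R^k$. Write $\|\cdot\|$ for the Euclidean norm.

**Assumption 1 (No Atoms).** The conditional distribution function of $Y_t$ given $X_t$ is almost surely continuous.

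**Assumption 2 (Serial Dependence).** The sequence $\{(Y_t,X_t')'\}$ is strictly stationary and β-mixing, with coefficients $b(l)\le\Delta l^{-\varphi}$.

**Assumption 3 (Moments and Nondegeneracy).**

(i) $E\|X_t\|^{2r}\le\Delta$ and $P\{X_t\in\cdot\}\le\Delta\mu(\cdot)$.

(ii) The matrices $E[X_tX_t'1_{\{\varepsilon_t>0\}}]$ and $J=\sum_{t\in\mathbb Z}\operatorname{Cov}(g_0(\alpha_0),g_t(\alpha_0))$ have smallest eigenvalue at least $1/\Delta$.

Let $\mathcal P(\Delta)$ be the set of pairs $(P,\alpha_0)$ that satisfy Assumptions 1–3. The measure $\mu$ matters only for uniformity. For a single process it can be taken to be the law of $X_t$, so discrete covariates are allowed. The mixing rate is that of HS, but stationarity and β-mixing are stronger than their dependence conditions.

The density condition of HS serves only as a benchmark.

**Assumption 4 (Regular Density).** $Q_\tau(\varepsilon_t\mid X_t)=0$. On a fixed neighborhood of zero, $\varepsilon_t$ has a conditional density $f(\cdot\mid X_t)$ that is bounded and Lipschitz, with nonrandom constants. The matrix $D=E[f(0\mid X_t)X_tX_t']$ is positive definite.

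### 2.2 Expanding-Window Estimates Without a Density

Fix $\epsilon\in(0,1)$. Let $\widehat\alpha(s)$ be any minimizer of $\sum_{t\le\lfloor ns\rfloor}\rho(Y_t-X_t'\alpha)$, and put $\widehat\alpha=\widehat\alpha(1)$. Define

$$Z_n(s,\alpha)=n^{-1/2}\sum_{t=1}^{\lfloor ns\rfloor}g_t(\alpha),\qquad Z_n(\alpha)=Z_n(1,\alpha).$$

Throughout, $W$ is a standard Brownian motion with the dimension of $g_t$.

**Theorem 1.** *Along every sequence in $\mathcal P(\Delta)$,*

$$\sup_{s\in[\epsilon,1]}\big\|s\sqrt n\,m(\widehat\alpha(s))+Z_n(s,\alpha_0)\big\|=o_P(1).$$

*If the long-run variances converge to $J$, then $-s\sqrt n\,m(\widehat\alpha(s))\overset d\to J^{1/2}W(s)$ in $D_k[\epsilon,1]$.*

*Proof.* See Appendix A. ∎

Under Assumption 4, $m$ is locally linear and Theorem 1 gives the functional limit of HS. In general, the estimator is a nonlinear image of Brownian motion. SN removes an unknown linear map, but it does not remove a nonlinear one.

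To see the consequence, let the object of interest be $c'\alpha_0$ for a fixed $c\ne0$. The HS statistic is

$$\mathcal T_n=\frac{n(c'\widehat\alpha-c'\alpha_0)^2}{S_n},\qquad S_n=\frac1{n^2}\sum_{j=\lfloor n\epsilon\rfloor+1}^n j^2\big[c'\widehat\alpha(j/n)-c'\widehat\alpha\big]^2 .$$

**Corollary 1.** *Let $\tau=1/2$ and let $q<\infty$ be any critical value.*

*(i) For $X_t=1$, there is a fixed i.i.d. law with an infinitely differentiable density, vanishing only at the median, such that $\liminf_nP\{\mathcal T_n>q\}\ge(2/\pi)\arcsin\sqrt\epsilon$.*

*(ii) For $k=2$, $c=(1,0)'$ and suitable $\mu$ and $\Delta$, we have $\sup_{\mathcal P(\Delta)}P\{\mathcal T_n>q\}\to1$. This remains true if the supremum is restricted to correctly specified i.i.d. models with bounded covariates.*

*Proof.* See Appendix A. ∎

For the value $\epsilon=0.1$ used by HS, the bound in (i) exceeds 20%. In the example behind (ii), the path of estimates looks like that of a regular model at almost all times. Yet it is centered arbitrarily many standard errors from the truth.

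### 2.3 Self-Normalized Inference in QR

I apply SN to the scores, in the manner of Kiefer et al. (2000) and Lobato (2001). Let

$$V_n=\frac1n\sum_{j=\lfloor n\epsilon\rfloor+1}^nB_jB_j',\qquad B_j=Z_n(j/n,\widehat\alpha)-\frac jnZ_n(\widehat\alpha).$$

For a candidate $\alpha$ and a unit vector $a$, define

$$T_n(\alpha,a)=\frac{[a'Z_n(\alpha)]^2}{a'V_na},\qquad T_n(\alpha)=Z_n(\alpha)'V_n^{-1}Z_n(\alpha).$$

In a regular model the right direction is $a\propto D^{-1}c$, because $a'Z_n$ then falls, to first order, whenever $c'\alpha$ rises. This property can be checked without a derivative. Write $y(\vartheta)=Z_n(\vartheta)-Z_n(\alpha)$, and define the *sign error*

$$e_n(\alpha,a)=\sup\left\{\frac{|a'y(\vartheta)|}{1+\|y(\vartheta)\|^2}\;:\;(c'\vartheta-c'\alpha)\,a'y(\vartheta)\ge0\right\}.$$

It records the largest movement in the wrong direction, with distant points discounted. Put

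$$\lambda_n(\alpha)=\Big[2\min_{\|a\|=1}e_n(\alpha,a)+n^{-1/2}\Big]^{1/2}\in[n^{-1/4},\sqrt2].$$

Call a unit vector $a$ *admissible* at $\alpha$ if $e_n(\alpha,a)\le\lambda_n(\alpha)^2$. At least one admissible vector always exists.

Fix a level $\nu\in(0,1)$ and let $V=\int_\epsilon^1[W(s)-sW(1)][W(s)-sW(1)]'\,ds$. For $\lambda\ge0$, let $q(\lambda)$ be the $(1-\nu)$-quantile of

$$\frac{W_1(1)^2}{V_{11}}+\lambda\,W(1)'V^{-1}W(1).\tag{1}$$

This law has no nuisance parameters, and $q(0)$ is the HS critical value. Say that $\alpha$ is *accepted* if, for some $a$ admissible at $\alpha$,

$$T_n(\alpha,a)+\lambda_n(\alpha)\,T_n(\alpha)\le q(\lambda_n(\alpha)).\tag{2}$$

The confidence set is

$$C_n=\{c'\alpha:\alpha\text{ is accepted}\},$$

with $C_n=\mathbb R$ if $V_n$ is singular. It does not depend on $r$, $\varphi$, $\Delta$ or $\mu$.

To describe its size, define the nonrandom sets

$$I_n(R)=\{c'\alpha:\sqrt n\,\|m(\alpha)\|\le R\}.$$

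**Theorem 2.**

*(i) (Uniform validity.)*

$$\liminf_{n\to\infty}\ \inf_{\mathcal P(\Delta)}P\{c'\alpha_0\in C_n\}\ge1-\nu.$$

*(ii) (No loss in regular models.) Fix an element of $\mathcal P(\Delta)$ that satisfies Assumption 4, and let $h_n=\sqrt{q(0)S_n/n}$ be the HS half-width. For every $\eta>0$, with probability tending to one,*

$$\{v:|v-c'\widehat\alpha|\le h_n-\eta/\sqrt n\}\subset C_n\subset\{v:|v-c'\widehat\alpha|\le h_n+\eta/\sqrt n\}.$$

*(iii) (Size at every law.)*

$$\lim_{R\to\infty}\liminf_{n\to\infty}\ \inf_{\mathcal P(\Delta)}P\{C_n\subset I_n(R)\}=1.$$

*(iv) (Lower bound.) Let $\widetilde C_n$ be any confidence set that satisfies (i) over $\mathcal P(2\Delta)$. For every $R<\infty$,*

$$\liminf_{n\to\infty}\ \inf_{\text{i.i.d. elements of }\mathcal P(\Delta)}\ \inf_{v\in I_n(R)}P\{v\in\widetilde C_n\}\ge(1-\nu)^2e^{-\Delta R^2}.$$

*Proof.* See Appendix B. ∎

Parts (iii) and (iv) match. Suppose that, along a sequence of i.i.d. laws, some valid method excludes values $v_n$ with probability tending to one. By (iv), $v_n$ eventually lies outside each $I_n(R)$. By (iii), $C_n$ then also excludes $v_n$ with probability tending to one. The proof of (iv) uses the fact that $\mathcal P(2\Delta)$ permits misspecification.

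**Example 1.** Let $X_t$ be bounded and $Q_\tau(\varepsilon_t\mid X_t)=0$. Let $F$ be the conditional distribution function of $\varepsilon_t$. Suppose that, for small $x$, $|F(x\mid X_t)-\tau|$ lies between two positive multiples of $|x|^\gamma$. For a unit vector $u$ and $x>0$,

$$-u'm(\alpha_0+xu)=E\big[|X_t'u|\,|F(xX_t'u\mid X_t)-\tau|\big].$$

This is nondecreasing in $x$ and of exact order $x^\gamma$ near zero, as is the order of $\|m(\alpha_0+xu)\|$. Hence $C_n$ has diameter $O_P(n^{-1/(2\gamma)})$ without knowledge of $\gamma>0$.

The set may be conservative in irregular models. For the slope of a simple regression whose error is independent of the current regressor, it is asymptotically exact for every continuous error law.

**Corollary 2.** *Let $X_t=(1,x_t)'$ and $c=(0,1)'$. Then $P\{c'\alpha_0\in C_n\}\to1-\nu$ uniformly over the elements of $\mathcal P(\Delta)$ in which $\varepsilon_t$ is independent of $x_t$ for each $t$.*

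*Proof.* See Appendix B. ∎

## 3 Expected Shortfall Regressions

### 3.1 The Linear ES Regression Model

HS estimate the ES coefficients by least squares on the quantile exceedances:

$$\widehat\beta(s)\in\arg\min_\beta\sum_{t=1}^{\lfloor ns\rfloor}1_{\{Y_t>X_t'\widehat\alpha(s)\}}(Y_t-X_t'\beta)^2 .$$

Put $\theta=(\alpha',\beta')'$, and stack the estimators into $\widehat\theta(s)$ in the same way. The corresponding scores are

$$g_t(\theta)=\begin{pmatrix}X_t\,\psi(Y_t-X_t'\alpha)\\ X_t\,1_{\{Y_t>X_t'\alpha\}}(Y_t-X_t'\beta)\end{pmatrix},\qquad m(\theta)=E[g_t(\theta)].$$

Let $\theta_0$ solve $m(\theta_0)=0$, and put $\xi_t=Y_t-X_t'\beta_0$. If the conditional quantile and upper-tail ES are linear, their coefficients form such a solution.

**Assumption 3\* (Moments and Nondegeneracy).** Assumption 3 holds, with $J$ now the long-run variance of the stacked scores $g_t(\theta_0)$. In addition, $E[(|\xi_t|\,\|X_t\|)^r]\le\Delta$.

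### 3.2 Self-Normalized ES Inference

Let $\mathcal P(\Delta)$ now consist of the pairs $(P,\theta_0)$ that satisfy Assumptions 1, 2 and 3\*. For a nonzero $c\in\mathbb R^{2k}$, define $S_n$, $C_n$ and $I_n(R)$ as in Section 2, with $\theta$ in place of $\alpha$ and a $2k$-dimensional $W$.

**Theorem 3.** *With these definitions, Theorems 1 and 2 hold for the joint (quantile, ES) regression, with $\theta$ in place of $\alpha$ and $2k$ in place of $k$.*

*Proof.* See Appendices A and B. ∎

If $c$ selects an ES coefficient, the benchmark in part (ii) is the interval from Corollary 2 of HS. The form of their estimator is useful here. Its scores depend on $\alpha$ only through the exceedance indicators, and these stabilize even if $\widehat\alpha$ does not converge.

## 4 Conclusion

For stationary mixing data without atoms, inference on a quantile or ES regression coefficient needs no assumption on the error density. The usual self-normalized QR test does need one. The set $C_n$ removes the assumption and reproduces the usual intervals, to first order, when it holds.

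The results are asymptotic, and I report no simulations. The set $C_n$ costs more to compute than the HS interval, because it searches over the nuisance coefficients. In finite samples it also depends on the units of the scores. Atoms, nonstationary data and quantile levels tending to zero or one are not covered.

# Appendix

The proofs are written for the joint regression. For QR, delete $\beta$ and the second block of $g_t$.

Uniform statements are proved along an arbitrary sequence in $\mathcal P(\Delta)$, whose index is suppressed. Probabilities are outer probabilities where necessary, and "w.p.a.1" means with probability approaching one. The constant $K$ may change from line to line. Write

$$z_n(\theta)=\sqrt n\,m(\theta),\qquad\zeta_n(s)=Z_n(s,\theta_0),\qquad\zeta_n=\zeta_n(1).$$

By Davydov's inequality, the autocovariances of $g_t(\theta_0)$ are uniformly summable. We may therefore pass to a subsequence on which the long-run variances converge to a positive definite $J$.

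I use the functional central limit theorem of de Jong and Davidson (2000) in the following form. Suppose a centered, row-wise stationary array has bounded $r$-th moments, is strongly mixing of size $-r/(r-2)$ uniformly in the rows, and has long-run variances converging to a positive definite $J$. Then its normalized partial sums converge to $J^{1/2}W$. Thus

$$\zeta_n(\cdot)\overset d\to J^{1/2}W(\cdot).\tag{A.1}$$

## A Proofs of Theorem 1 and Corollary 1

Three lemmas are needed. They are proved in Appendix C.

Let $U_t=(Y_t,X_t')'$. Let $\mathcal C$ consist of all sets $\{y\le x'\alpha\}$ and $\{y<x'\alpha\}$, the empty set and the whole space.

**Lemma 1.** *Let $h=h_n$ be real functions with $\sup_nE|h(U_t)|^r<\infty$. Let $\omega_n(\delta)$ be the supremum of*

$$\Big|n^{-1/2}\sum_{t\le j}\{f(U_t)-Ef(U_t)\}\Big|$$

*over $j\le n$ and $f=h(1_C-1_{\tilde C})$, where $C,\tilde C\in\mathcal C$ and $P\{U_t\in C\triangle\tilde C\}\le\delta$. Then $\omega_n(1)=O_P(1)$, and $\omega_n(\delta_n)=o_P(1)$ whenever $\delta_n\to0$.*

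Denote the two blocks of $m$ by $m_1(\alpha)$ and $m_2(\theta)$. Let $d(\alpha)$ be the probability that $1_{\{Y_t>X_t'\alpha\}}\ne1_{\{\varepsilon_t>0\}}$. Then

$$m_2(\theta)=u(\alpha)-H(\alpha)(\beta-\beta_0),\tag{A.2}$$

where

$$u(\alpha)=E\big[X_t\xi_t(1_{\{Y_t>X_t'\alpha\}}-1_{\{\varepsilon_t>0\}})\big],\qquad H(\alpha)=E\big[X_tX_t'1_{\{Y_t>X_t'\alpha\}}\big].$$

The next lemma takes the place of the density assumption.

**Lemma 2.** *(a) As $\eta\downarrow0$, uniformly over $\mathcal P(\Delta)$,*

$$\sup_{\|m_1(\alpha)\|\le\eta}\big\{d(\alpha)+\|u(\alpha)\|+\|H(\alpha)-H(\alpha_0)\|\big\}\to0.$$

*(b) There is an $\eta_0>0$, common to all of $\mathcal P(\Delta)$, such that for $\eta\le\eta_0$ the set $\{\theta:\|m(\theta)\|\le\eta\}$ is connected and $m$ maps it onto the closed ball of radius $\eta$.*

Define the random set

$$\Theta_n=\big\{\theta:\|z_n(\theta)\|\le n^{1/6},\ \text{or }\|Z_n(s,\theta)\|\le n^{1/6}\text{ for some }s\in[\epsilon,1]\big\}.$$

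**Lemma 3.** *(a) Uniformly in $\theta\in\Theta_n$ and $s\in[0,1]$, we have $\beta-\beta_0=o_P(1)$ and*

$$Z_n(s,\theta)=\zeta_n(s)+s\,z_n(\theta)+o_P(1).$$

*(b) W.p.a.1, for every $\|y\|\le n^{1/7}$ there is a point $\theta[y]\in\Theta_n$ with $z_n(\theta[y])=y-\zeta_n$. Uniformly in these $y$, $Z_n(\theta[y])=y+o_P(1)$.*

**Proof of Theorem 1 and its counterpart in Theorem 3.** The second block of $Z_n(s,\widehat\theta(s))$ is zero by the normal equations. By the subgradient condition, the first block has norm at most

$$\sup_\alpha n^{-1/2}\sum_{t\le n}\|X_t\|1_{\{Y_t=X_t'\alpha\}}.$$

The sets $\{y\le x'\alpha\}$ and $\{y<x'\alpha\}$ differ by a null set, by Assumption 1. Lemma 1 with $h=\|x\|$ and $\delta_n=0$ shows that this bound is $o_P(1)$.

Hence, w.p.a.1, $\widehat\theta(s)\in\Theta_n$ for all $s\in[\epsilon,1]$. The claims follow from Lemma 3(a) and (A.1). ∎

**Proof of Corollary 1.** *(i)* Take the distribution function $F(y)=\{1+\operatorname{sign}(y)e^{-1/|y|}\}/2$, so that $\alpha_0=0$. Theorem 1 gives

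$$\tfrac12\sqrt n\,\operatorname{sign}(\widehat\alpha(s))\,e^{-1/|\widehat\alpha(s)|}=\zeta_n(s)/s+o_P(1).$$

Consider the event that $\zeta_n(\cdot)$ stays above $\eta$, or stays below $-\eta$, on $[\epsilon,1]$. On it, all $\widehat\alpha(s)$ have the same sign and $1/|\widehat\alpha(s)|=\log\sqrt n+O_P(1)$ uniformly. Thus $\widehat\alpha(s)/\widehat\alpha\to1$ uniformly, and $\mathcal T_n\to\infty$.

Let $n\to\infty$ and then $\eta\downarrow0$. The probability of the event tends to the probability that $W$ has no zero in $[\epsilon,1]$, which is $(2/\pi)\arcsin\sqrt\epsilon$.

*(ii)* Fix $B>0$ and let $X_t=(1,x_t)'$. Draw the observations independently from the following mixture.

- With probability $1-B/\sqrt n$, the covariate $x_t$ equals $0$, $1$ or $-1$ with probabilities $\frac12,\frac14,\frac14$. Then $Y_t$ is uniform on $[-1/n,1/n]$ if $x_t=0$, and uniform on $[-1,1]$ otherwise.
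- With probability $B/\sqrt n$, $x_t$ is uniform on $\{n^{-1/4}\le|x|\le2n^{-1/4}\}$. Then $Y_t$ follows the equal mixture of the uniform laws on $[-n^{-3},0]$ and $[0,1]$.

All conditional medians are zero, and $J\to\operatorname{diag}(1/4,1/8)$. Let $\mu$ be the law of $(1,x)'$ when $x$ follows the equal mixture of the three atoms and the uniform law on $[-1,1]$. For large $n$, these models lie in $\mathcal P(\Delta)$ for a $\Delta$ that does not depend on $B$.

Write $\alpha=(v_1n^{-3/2},v_2n^{-1/2})'$. I first show that bounded $z_n(\alpha)$ implies bounded $(v_1,v_2)$. Let $A_x$ be the conditional distribution function of the first mixture component at $\alpha_1+x\alpha_2$, minus $1/2$. The second component contributes $O(1)$ to $z_n$. Therefore

$$2A_0+A_1+A_{-1}=O(n^{-1/2}),\qquad A_1-A_{-1}=O(n^{-1/2}).$$

By symmetry of the uniform law, $A_1+A_{-1}$ is zero or has the sign of $\alpha_1$, which is also the sign of $A_0$. So each $A_x$ is $O(n^{-1/2})$, and $(v_1,v_2)$ is bounded.

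For bounded $(v_1,v_2)$, the first mixture component contributes $-(v_1,v_2)'/4+o(1)$ to $z_n$. The second contributes $o(1)$ to the second coordinate. If also $|v_2|\ge\eta$, the fitted value lies below $-n^{-3}$ for half of its covariate values and in $(0,Kn^{-3/4})$ for the other half. It then contributes $B/4+o(1)$ to the first coordinate.

By Theorem 1, the rescaled estimates $\widehat v_1(s)$ and $\widehat v_2(s)$ are uniformly $O_P(1)$, and $\widehat v_2(s)=4\zeta_{n,2}(s)/s+o_P(1)$. Moreover, uniformly over the $s$ with $|\widehat v_2(s)|\ge\eta$,

$$\widehat v_1(s)=B+4\zeta_{n,1}(s)/s+o_P(1).$$

Brownian motion spends zero time at the origin and is almost surely nonzero at time one. Letting $\eta\downarrow0$ therefore gives

$$\mathcal T_n\overset d\to\frac{[B/2+W_1(1)]^2}{V_{11}}.$$

Since $B$ is arbitrary, the claim follows. ∎

## B Proofs of Theorem 2 and Corollary 2

Since $\widehat\theta\in\Theta_n$ w.p.a.1, Lemma 3(a) gives $B_j=\zeta_n(j/n)-(j/n)\zeta_n+o_P(1)$ uniformly in $j$. Hence

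$$(\zeta_n,V_n)\overset d\to\big(J^{1/2}W(1),\,J^{1/2}VJ^{1/2}\big).\tag{B.1}$$

The matrix $V$ is almost surely positive definite, so both $V_n$ and $V_n^{-1}$ are $O_P(1)$.

Given $V$ and the direction of $W(1)$, the variable (1) is a positive multiple of a chi-squared variable. Its distribution function is therefore continuous and strictly increasing on $(0,\infty)$. It follows that $q(\cdot)$ is continuous and nondecreasing.

For $\sigma\in\{-1,0,1\}$, put

$$\phi_\sigma(a,y)=\frac{|a'y|\,1_{\{\sigma a'y\ge0\}}}{1+\|y\|^2}.$$

For unit vectors $a$, this function is Lipschitz in $(a,y)$ and bounded by $\min\{1/2,1/\|y\|\}$. The sign error $e_n(\theta,a)$ is the supremum over $\vartheta$ of $\phi_\sigma(a,Z_n(\vartheta)-Z_n(\theta))$, where $\sigma=\operatorname{sign}(c'\vartheta-c'\theta)$.

Two further lemmas, also proved in Appendix C, are needed.

**Lemma 4.** *(a) Uniformly over unit vectors $a,\tilde a$ and over $\theta$ with $\|Z_n(\theta)\|\le n^{1/7}-1$,*

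$$\|a-\tilde a\|\le4\max\{e_n(\theta,a),e_n(\theta,\tilde a)\}+o_P(1).$$

*(b) Put $K_n=q(2)\|V_n\|=O_P(1)$. If $\theta$ is accepted with direction $a$, and $\lambda=\lambda_n(\theta)$, then*

$$|a'Z_n(\theta)|^2\le K_n,\qquad\|Z_n(\theta)\|^2\le K_n/\lambda\le K_nn^{1/4}.$$

*Moreover, $c'\vartheta-c'\theta$ and $a'[Z_n(\vartheta)-Z_n(\theta)]$ have strictly opposite signs whenever*

$$\big|a'[Z_n(\vartheta)-Z_n(\theta)]\big|>\lambda^2\big(1+2\|Z_n(\vartheta)\|^2\big)+2\lambda K_n.\tag{B.2}$$

**Lemma 5.** *For a fixed law that also satisfies Assumption 4, there is a nonsingular $\Gamma$ such that*

$$m(\theta)=-\Gamma(\theta-\theta_0)+O(\|\theta-\theta_0\|^2)\quad\text{as }\theta\to\theta_0.$$

*Uniformly on $\Theta_n$, $z_n(\theta)=-\sqrt n\,\Gamma(\theta-\theta_0)+o_P(1)$.*

**Proof of Theorem 2 and its counterpart in Theorem 3.**

*Part (i).* The main step is to show that the sign error at the truth is asymptotically nonrandom. Define its population version

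$$\bar e_n(a)=\sup_\vartheta\phi_\sigma(a,z_n(\vartheta)),\qquad\sigma=\operatorname{sign}(c'\vartheta-c'\theta_0).$$

For $\vartheta\in\Theta_n$, Lemma 3(a) gives $Z_n(\vartheta)-\zeta_n=z_n(\vartheta)+o_P(1)$. For $\vartheta\notin\Theta_n$, both $Z_n(\vartheta)-\zeta_n$ and $z_n(\vartheta)$ have norm at least $n^{1/6}-\|\zeta_n\|$. The two properties of $\phi_\sigma$ thus yield

$$\sup_{\|a\|=1}|e_n(\theta_0,a)-\bar e_n(a)|=o_P(1).\tag{B.3}$$

The functions $\bar e_n$ are bounded and uniformly Lipschitz. Along a further subsequence, they converge uniformly to a nonrandom function $e$. Let $a_*$ minimize $e$, and put $\lambda_*=\sqrt{2e(a_*)}$. By (B.3), $\lambda_n(\theta_0)\to\lambda_*$ in probability.

If $\lambda_*>0$, then $e_n(\theta_0,a_*)\to\lambda_*^2/2<\lambda_*^2$, so $a_*$ is admissible w.p.a.1. If $\lambda_*=0$, Lemma 4(a) shows that every admissible direction is $a_*+o_P(1)$. In both cases there is an admissible $a_n=a_*+o_P(1)$.

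Choose an orthogonal matrix whose first row is proportional to $a_*'J^{1/2}$. By (B.1) and the rotation invariance of $W$,

$$T_n(\theta_0,a_n)+\lambda_n(\theta_0)T_n(\theta_0)$$

converges in distribution to (1) with $\lambda=\lambda_*$. Also $q(\lambda_n(\theta_0))\to q(\lambda_*)$ in probability. So (2) holds at $(\theta_0,a_n)$ with probability tending to $1-\nu$. Every sequence has a subsequence of this kind, which proves (i).

*Part (ii).* Put $p=(\Gamma')^{-1}c$, $a_0=p/\|p\|$ and $w_n=\sqrt{q(0)\,a_0'V_na_0}$. Theorem 1 and Lemma 5 give

$$s\sqrt n\,[\widehat\theta(s)-\theta_0]=\Gamma^{-1}\zeta_n(s)+o_P(1)$$

uniformly on $[\epsilon,1]$. Hence $S_n=p'V_np+o_P(1)$ and $\sqrt n\,h_n=\|p\|w_n+o_P(1)$. By Lemma 3(a) we also have, uniformly on $\Theta_n$,

$$Z_n(\theta)=-\sqrt n\,\Gamma(\theta-\widehat\theta)+o_P(1),\qquad\|p\|\,a_0'Z_n(\theta)=-\sqrt n\,c'(\theta-\widehat\theta)+o_P(1).\tag{B.4}$$

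Let $\|Z_n(\theta)\|\le n^{1/7}-1$, and consider the terms that define $e_n(\theta,a_0)$. For $\vartheta\in\Theta_n$, (B.4) shows that the sign can be wrong only if $a_0'[Z_n(\vartheta)-Z_n(\theta)]=o_P(1)$. For $\vartheta\notin\Theta_n$, the term is at most $1/(n^{1/6}-n^{1/7})$. Thus $e_n(\theta,a_0)=o_P(1)$. Together with Lemma 4(a), this gives

$$\lambda_n(\theta)=o_P(1),\qquad a=a_0+o_P(1),\tag{B.5}$$

uniformly over these $\theta$ and all directions $a$ admissible at them. By Lemma 4(b), this covers every accepted $\theta$ w.p.a.1.

For the outer inclusion, let $\theta$ be accepted with direction $a$. By (2) and (B.5), $|a'Z_n(\theta)|\le w_n+o_P(1)$. Put

$$\theta^\pm=\theta[\mp(w_n+\eta)a].$$

At $\vartheta=\theta^\pm$, the left side of (B.2) is at least $\eta-o_P(1)$ and the right side is $o_P(1)$. So w.p.a.1, simultaneously for all accepted $\theta$, we have $c'\theta^-<c'\theta<c'\theta^+$. By (B.4) and (B.5),

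$$\sqrt n\,c'(\theta^\pm-\widehat\theta)=\pm\|p\|(w_n+\eta)+o_P(1).$$

For the inner inclusion, take $\theta=\widehat\theta+x\Gamma^{-1}a_0/\sqrt n$ with $|x|\le w_n-\eta$. Then $\sqrt n\,c'(\theta-\widehat\theta)=x\|p\|$. By Lemma 5 these points lie in $\Theta_n$ w.p.a.1, so $Z_n(\theta)=-xa_0+o_P(1)$. By (B.5), the left side of (2) equals

$$q(0)\,x^2/w_n^2+o_P(1)$$

uniformly in $x$ and in the admissible direction. Since $w_n=O_P(1)$, this is below $q(0)\le q(\lambda_n(\theta))$ w.p.a.1. So all these points are accepted. As $\eta$ is arbitrary, (ii) follows.

*Part (iii).* Fix a constant $L$. Work on the event where $K_n\le L$, $\|\zeta_n\|\le L$, the points $\theta[y]$ exist, and the remainders in Lemma 3 have norm at most one. The lower limit of its probability tends to one as $L\to\infty$, uniformly over sequences.

Put $x=\sqrt L+2$, and choose $\lambda_0>0$ with

$$\lambda_0^2\{1+2(x+1)^2\}+2\lambda_0L<1.$$

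Let $R=\max\{\sqrt{L/\lambda_0},\,x\}+L+1$, and let $\theta$ be accepted with direction $a$.

If $\lambda_n(\theta)\ge\lambda_0$, then $\|Z_n(\theta)\|^2\le L/\lambda_0$. For large $n$, Lemma 3(a) gives $\|z_n(\theta)\|\le R$, so $c'\theta\in I_n(R)$.

If $\lambda_n(\theta)<\lambda_0$, put $\theta^\pm=\theta[\mp xa]$. Then $\mp a'[Z_n(\theta^\pm)-Z_n(\theta)]\ge1$, so (B.2) holds at both points. Hence $c'\theta^-<c'\theta<c'\theta^+$. Both endpoints lie in $I_n(R)$. For large $n$, this set is an interval by the connectedness in Lemma 2(b). So again $c'\theta\in I_n(R)$, which proves (iii).

*Part (iv).* Take i.i.d. laws $P$ and points $\theta_n$ with $\|z_n(\theta_n)\|\le R$. Lemma 2(a) and (A.2) give $d(\alpha_n)\to0$ and $\beta_n-\beta_0\to0$. So $g=g_t(\theta_n)$ has bounded $r$-th moments, and $E\|g-g_t(\theta_0)\|^2\to0$.

Let $\tilde g$ be $g1_{\{\|g\|\le n^{1/4}\}}$ minus its mean. Then $\Sigma_n=E[g\tilde g']\to J$ and $E[\tilde g\tilde g']\to J$. Define an i.i.d. law $Q$ by the one-observation density

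$$\frac{dQ}{dP}=1-\tilde g'\Sigma_n^{-1}m(\theta_n)=1+O(n^{-1/4}).$$

By construction, $E_Q[g]=0$. The density tends to one uniformly, so Lemma 2(a) and the convergences above give $(Q,\theta_n)\in\mathcal P(2\Delta)$ for large $n$.

The likelihood ratio $\mathcal L_n$ of the whole sample satisfies

$$E_P[\mathcal L_n^2]=\big\{1+m(\theta_n)'[J^{-1}+o(1)]m(\theta_n)\big\}^n\le e^{\Delta R^2}+o(1).$$

By the Cauchy–Schwarz inequality,

$$1-\nu-o(1)\le Q\{c'\theta_n\in\widetilde C_n\}\le\big(P\{c'\theta_n\in\widetilde C_n\}\,E_P[\mathcal L_n^2]\big)^{1/2}.$$

This proves (iv). ∎

**Proof of Corollary 2.** Here $\theta=\alpha$. By Theorem 2(i), only an upper bound on the coverage is needed. Let $F$ be the distribution function of $\varepsilon_t$ and $\delta=\alpha-\alpha_0$. Then

$$(-Ex_t,\,1)\,m(\alpha)=-\operatorname{Cov}\big(x_t,F(\delta_1+\delta_2x_t)\big).$$

This is zero if $\delta_2=0$, and otherwise it is zero or has the opposite sign to $\delta_2$. So $\bar e_n$ vanishes at the unit vector in the direction $(-Ex_t,1)'$. Along a subsequence that vector converges to some $a_*$, and (B.3) gives $e_*:=e_n(\theta_0,a_*)=o_P(1)$.

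Let $\theta$ be accepted with direction $a$, and suppose $c'\theta=c'\theta_0$. Put $w=Z_n(\theta)-\zeta_n$. Taking $\vartheta=\theta$ in the definition of $e_*$ gives $|a_*'w|\le e_*(1+\|w\|^2)$.

For any $\vartheta$, the sign $\sigma$ is the same relative to $\theta$ and to $\theta_0$. With $y=Z_n(\vartheta)-Z_n(\theta)$, it follows that

$$|a_*'y|\,1_{\{\sigma a_*'y\ge0\}}\le e_*(1+\|y+w\|^2)+|a_*'w|\le e_*(2+3\|w\|^2)(1+\|y\|^2).$$

Hence $\lambda_n(\theta)=o_P(1)$ uniformly over such $\theta$ with $\|Z_n(\theta)\|\le R$. For the remaining ones, Lemma 4(b) gives $\lambda_n(\theta)\le K_n/R^2$. As $R$ is arbitrary, $\lambda_n(\theta)=o_P(1)$ uniformly over all of them.

Now compare the affine functions

$$\ell(y)=a'y-a'Z_n(\theta),\qquad\ell_*(y)=a_*'y-a_*'\zeta_n.$$

Fix $R$ and $\eta>0$. W.p.a.1, for all $\|y\|\le R$, each function has the opposite sign to $c'\theta[y]-c'\theta_0$ whenever its modulus exceeds $\eta$. For $\ell$ this follows from (B.2), and for $\ell_*$ from $e_*=o_P(1)$. So the two functions agree in sign wherever both exceed $\eta$ in modulus on this ball.

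Two affine functions with unit gradients that nowhere have strictly opposite signs are equal. The intercepts here are $O_P(1)$, and $R$ and $\eta$ are arbitrary. Compactness therefore gives $a=a_*+o_P(1)$ and $a'Z_n(\theta)=a_*'\zeta_n+o_P(1)$.

Consequently, $c'\theta_0\in C_n$ implies $T_n(\theta_0,a_*)\le q(0)+o_P(1)$. This event has limiting probability $1-\nu$. ∎

## C Proofs of Lemmas 1–5

**Proof of Lemma 1.** For a fixed law, results of this type are due to Arcones and Yu (1994). The following argument covers sequences of laws. For small $\kappa>0$, put

$$M=n^{1/(2r-2)+\kappa},\qquad l=\big\lfloor n^{(r-2)/(2r-2)-2\kappa}\big\rfloor.$$

Then $Ml\le n^{1/2-\kappa}$. Since $(1+\varphi)(r-2)>2r-2$, we also have $nb(l)/l\to0$ if $\kappa$ is small enough.

*Reduction to independent blocks.* Replacing $h$ by $h1_{\{|h|\le M\}}$ changes $\omega_n$ by at most a variable with mean $K\sqrt nM^{1-r}\to0$. Split the sample into blocks of length $l$. An incomplete block contributes at most $2n^{-\kappa}$.

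By the coupling lemma of Berbee (1979), the odd blocks coincide with i.i.d. copies outside an event of probability at most $nb(l)/l$. The same holds for the even blocks. For independent blocks, symmetrization and Lévy's inequality bound the expected maximum over $j$ by four times the expected supremum of the full sum. It remains to bound the latter.

*Chaining.* Choose $r_1\in(2,r)$ with $\varphi>r_1/(r_1-2)$, and put $\varrho=1/r_1-1/r$. By the inequalities of Davydov and Hölder, a block sum of $h(1_C-1_{\tilde C})$ has variance at most $Kl\,P(C\triangle\tilde C)^{2\varrho}$. After centering, it is bounded by $2Ml$.

The class $\mathcal C$ has finite VC dimension. In the pseud(o)metric $P(\cdot\triangle\cdot)$ it therefore has $2^{-i}$-nets of cardinality at most $e^{K(i+1)}$, for every $P$ (van der Vaart and Wellner, 1996, Theorem 2.6.4).

Let $i_1=\lceil\log_2n\rceil$, and let $i_0$ be the largest $i\le i_1$ with $\delta\le2^{-i}$. Chain $C$ and $\tilde C$ through their nearest net points from level $i_1$ to level $i_0$, and join the two chains there. Level $i$ has at most $e^{K(i+1)}$ links, each of length at most $3\cdot2^{-i}$. By Bernstein's inequality and a union bound, the expected total contribution of the links is at most

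$$K\sum_{i=i_0}^{i_1}\big\{2^{-\varrho i}\sqrt{i+1}+n^{-\kappa}(i+1)\big\}.\tag{C.1}$$

*Remainder.* The remaining differences are supported on sets of probability at most $1/n$, and these sets belong to a fixed VC class. For $N$ i.i.d. points, the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) gives, with probability at least $1-e^{-x}$,

$$P_N(A)-P(A)\le K\sqrt{P_N(A)\{\log(2N)+x\}/N}$$

simultaneously over such a class. Here $P_N$ is the empirical measure. For $N\le n$, the expected maximal number of points in a set of probability at most $1/n$ is therefore $O(\log n)$.

Apply this to each of the $l$ positions within a block. The remainder has expectation at most $KMl\log n/\sqrt n\to0$.

Finally, (C.1) is bounded for $\delta=1$ and tends to zero if $\delta=\delta_n\to0$. ∎

**Proof of Lemma 2.** *(a)* By the Cauchy–Schwarz inequality, the last two terms are at most $Kd(\alpha)^{1/2}$. It suffices to show that $m_1(\alpha_n)\to0$ implies $d(\alpha_n)\to0$ along any sequence of laws.

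Let $p_n\le\Delta$ be the $\mu$-density of $X_t$, and let $F_n$ be the conditional distribution function of $Y_t$. Put $v_n=\alpha_n-\alpha_0$ and

$$f_n(x)=p_n(x)\{F_n(x'\alpha_n\mid x)-F_n(x'\alpha_0\mid x)\}.$$

Then $d(\alpha_n)=\int|f_n|\,d\mu$, and

$$|f_n|\le\Delta,\quad f_n(x)=|f_n(x)|\operatorname{sign}(x'v_n),\quad\int\|x\|^2|f_n|\,d\mu\le K,\quad\int xf_n\,d\mu\to0.\tag{C.2}$$

I show that (C.2) implies $\int|f_n|\,d\mu\to0$. The proof is by induction on the dimension of a linear subspace $\mathcal S$ outside which all $f_n$ vanish. If $\mathcal S=\{0\}$, then $f_n=0$.

Otherwise, replace $v_n$ by its projection onto $\mathcal S$. If that projection is zero, then $f_n=0$. So we may normalize it and assume, along a subsequence, that it converges to a unit vector $v\in\mathcal S$. Now

$$\int|x'v_n|\,|f_n|\,d\mu=v_n'\int xf_n\,d\mu\to0,$$

and hence $\int|x'v|\,|f_n|\,d\mu\to0$. For $\eta>0$,

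$$\int_{\{x'v\ne0\}}|f_n|\,d\mu\le\eta^{-1}\int|x'v|\,|f_n|\,d\mu+\Delta\,\mu\{0<|x'v|\le\eta\}.$$

Letting $n\to\infty$ and then $\eta\downarrow0$ shows that the left side tends to zero. By the Cauchy–Schwarz inequality, so does $\int_{\{x'v\ne0\}}\|x\|\,|f_n|\,d\mu$.

Thus $f_n1_{\{x'v=0\}}$ satisfies (C.2) and vanishes outside the smaller subspace $\mathcal S\cap v^\perp$. The induction hypothesis applies to it. Every subsequence has a further subsequence of this kind, which proves the claim.

*(b)* The function $\Lambda(\alpha)=E[\rho(Y_t-X_t'\alpha)-\rho(\varepsilon_t)]$ is convex. By Assumption 1 it is continuously differentiable, with gradient $-m_1$. For unit vectors $v$, as $x\to\infty$,

$$\Lambda(\alpha_0+xv)/x\uparrow E\rho(-X_t'v)\ge\min\{\tau,1-\tau\}\,E|X_t'v|.$$

The convergence is uniform in $v$ by Dini's theorem. Hölder's inequality gives

$$E|X_t'v|\ge\frac{(E|X_t'v|^2)^{3/2}}{(E|X_t'v|^4)^{1/2}}.$$

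By Assumption 3, the limit is therefore at least $2\eta_0$ for a common $\eta_0>0$.

For $\|y_1\|\le\eta_0$, the function $\Lambda(\alpha)+y_1'\alpha$ is thus coercive. Its set of minimizers $\{m_1=y_1\}$ is nonempty and convex. The set $\{\|m_1\|\le\eta_0\}$ is compact, because convexity gives $\Lambda(\alpha)\le\eta_0\|\alpha-\alpha_0\|$ on it.

Decrease $\eta_0$ so that, by (a), $H(\alpha)$ is invertible on this set. By (A.2), the equation $m_2=y_2$ has the unique solution

$$\beta=\beta_0+H(\alpha)^{-1}[u(\alpha)-y_2],$$

which is continuous in $(\alpha,y_2)$.

Hence $m$ maps the compact set $\{\|m\|\le\eta\}$ continuously onto the ball, with connected fibers. If this set split into two disjoint nonempty compact sets, each fiber would lie in one of them. Their images would then disconnect the ball, which is impossible. ∎

**Proof of Lemma 3.** *(a)* Put $G_n(s,\theta)=Z_n(s,\theta)-(\lfloor ns\rfloor/n)z_n(\theta)$. The second block of $g_t(\theta)$ equals

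$$1_{\{Y_t>X_t'\alpha\}}\{X_t\xi_t-X_tX_t'(\beta-\beta_0)\}.$$

Apply Lemma 1 to the entries of $X_t$, $X_t\xi_t$ and $X_tX_t'$, and let $\omega_n$ be the sum of the resulting moduli. Uniformly in $(s,\theta)$, the first block of $G_n$ is $O_P(1)$ and the second is $O_P(1)(1+\|\beta-\beta_0\|)$. Also,

$$\|G_n(s,\theta)-\zeta_n(s)\|\le\omega_n(d(\alpha))+\omega_n(1)\|\beta-\beta_0\|.\tag{C.3}$$

The definition of $\Theta_n$ now gives, uniformly on that set,

$$m_1(\alpha)=o_P(1),\qquad\|m_2(\theta)\|\le o_P(1)(1+\|\beta-\beta_0\|).$$

Lemma 2(a) yields $d(\alpha)=o_P(1)$. With (A.2) it also yields, w.p.a.1,

$$\|m_2(\theta)\|\ge\|\beta-\beta_0\|/(2\Delta)-o_P(1).$$

Therefore $\beta-\beta_0=o_P(1)$ uniformly on $\Theta_n$. The right side of (C.3) is then uniformly $o_P(1)$. Replacing $\lfloor ns\rfloor/n$ by $s$ costs at most $\|m(\theta)\|/\sqrt n$.

*(b)* W.p.a.1, $\|y-\zeta_n\|\le\min\{n^{1/6},\eta_0\sqrt n\}$ for all the stated $y$. Lemma 2(b) supplies $\theta[y]$, and (a) gives the expansion. ∎

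**Proof of Lemma 4.** *(a)* For $a\ne\tilde a$, put $y=(a-\tilde a)/\|a-\tilde a\|$. Then

$$a'y=-\tilde a'y=\|a-\tilde a\|/2.$$

For every $\sigma$, at least one of $\phi_\sigma(a,y)$ and $\phi_\sigma(\tilde a,y)$ therefore equals $\|a-\tilde a\|/4$. The point $\vartheta=\theta[Z_n(\theta)+y]$ satisfies $Z_n(\vartheta)-Z_n(\theta)=y+o_P(1)$ uniformly. The claim follows because $\phi_\sigma$ is Lipschitz.

*(b)* Both terms on the left of (2) are nonnegative, so each is at most $q(2)$. This gives the stated bounds. With $y=Z_n(\vartheta)-Z_n(\theta)$, suppose that $(c'\vartheta-c'\theta)\,a'y\ge0$. Admissibility then gives

$$|a'y|\le\lambda^2(1+\|y\|^2)\le\lambda^2\big(1+2\|Z_n(\vartheta)\|^2\big)+2\lambda K_n,$$

so (B.2) fails. ∎

**Proof of Lemma 5.** Let $F$ be the conditional distribution function of $\varepsilon_t$. Assumption 4 implies, for all real $x$,

$$|F(x\mid X_t)-\tau|\le K|x|,\qquad|F(x\mid X_t)-\tau-f(0\mid X_t)x|\le Kx^2.$$

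Near zero, these follow from the conditions on the density. Away from zero, they follow because $F$ and $f(0\mid X_t)$ are bounded.

With $\delta=\alpha-\alpha_0$, we obtain

$$m_1(\alpha)=-D\delta+O(\|\delta\|^2),\qquad H(\alpha)=H(\alpha_0)+O(\|\delta\|).$$

Next, $\xi_t=X_t'(\alpha_0-\beta_0)+\varepsilon_t$, and $|\varepsilon_t|\le|X_t'\delta|$ wherever the two indicators in $u(\alpha)$ differ. Since $E\|X_t\|^4<\infty$,

$$u(\alpha)=-N\delta+O(\|\delta\|^2),\qquad N=E\big[X_t'(\alpha_0-\beta_0)\,f(0\mid X_t)\,X_tX_t'\big].$$

By (A.2), the expansion of $m$ holds with the nonsingular matrix

$$\Gamma=\begin{pmatrix}D&0\\N&H(\alpha_0)\end{pmatrix}.$$

Lemma 3(a) gives $m(\theta)=O_P(n^{-1/3})$ and $\beta-\beta_0=o_P(1)$ uniformly on $\Theta_n$. For unit vectors $v$, the function $x\mapsto-v'm_1(\alpha_0+xv)$ is nondecreasing and equals $x\,v'Dv+O(x^2)$ near zero. Hence also $\alpha-\alpha_0=o_P(1)$ uniformly on $\Theta_n$.

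The expansion then gives $\theta-\theta_0=O_P(n^{-1/3})$ uniformly on $\Theta_n$. The remainder in $z_n(\theta)$ is therefore $O_P(n^{-1/6})$. ∎

## References

Andrews, D. W. K. (2017). Identification-robust subvector inference. Cowles Foundation discussion paper.

Andrews, I. (2016). Conditional linear combination tests for weakly identified models. *Econometrica* 84.

Andrews, I. (2018). Valid two-step identification-robust confidence sets for GMM. *Review of Economics and Statistics* 100.

Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica* 84.

Angrist, J., Chernozhukov, V. and Fernández-Val, I. (2006). Quantile regression under misspecification, with an application to the U.S. wage structure. *Econometrica* 74.

Arcones, M. A. and Yu, B. (1994). Central limit theorems for empirical and U-processes of stationary mixing sequences. *Journal of Theoretical Probability* 7.

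Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.

Chaudhuri, S. and Zivot, E. (2011). A new method of projection-based inference in GMM with weakly identified nuisance parameters. *Journal of Econometrics* 164.

Chen, K., Galvao, A. F., Rho, S., Vogelsang, T. J. and Yoon, J. (2026). Fixed-smoothing uniform inference for quantile regression. arXiv:2609.05883.

Chernozhukov, V., Hansen, C. and Jansson, M. (2009). Finite sample inference for quantile regression models. *Journal of Econometrics* 152.

Coudin, E. and Dufour, J.-M. (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. *Econometrics Journal* 12.

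de Jong, R. M. and Davidson, J. (2000). The functional central limit theorem and weak convergence to stochastic integrals I. *Econometric Theory* 16.

Galvao, A. F. and Yoon, J. (2024). HAC covariance matrix estimation in quantile regression. *Journal of the American Statistical Association* 119.

Gregory, K. B., Lahiri, S. N. and Nordman, D. J. (2018). A smooth block bootstrap for quantile regression with time series. *Annals of Statistics* 46.

Hoga, Y. and Schulz, C. (2025). Self-normalized inference in (quantile, expected shortfall) regressions for time series. arXiv:2502.10065.

Jones, P. W. (1990). Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae* 102.

Kiefer, N. M., Vogelsang, T. J. and Bunzel, H. (2000). Simple robust testing of regression hypotheses. *Econometrica* 68.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26.

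Li, X., Lei, Q. and Wu, W. B. (2026). Directional bias in quantile SGD and score-inversion inference under dependence. arXiv:2611.28367.

Lobato, I. N. (2001). Testing that a dependent process is uncorrelated. *Journal of the American Statistical Association* 96.

Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. *Journal of the Royal Statistical Society, Series B* 72.

Takatsu, K. and Kuchibhotla, A. K. (2025). Bridging root-$n$ and non-standard asymptotics: adaptive inference in M-estimation. Preprint.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
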